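\documentclass[aps,10pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,physics}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{An Elementary Proof of the Maximum Entropy Distribution Loader Theorem\\ via Local Fourier Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many quantum algorithms for data science and finance begin by loading a statistical model into amplitudes. Zhuang \emph{et al.} state that a maximum entropy distribution with $M$ constraints of order $d_f$ and filling rate $\F$ can be loaded on $n$ qubits, to precision $\epsilon$, by a fixed circuit of depth $\Oh(nMd_f\log\frac1{\F\epsilon})$ with $\Oh(\log n)$ ancillas. Their argument nests two quantum singular value transformations. In this letter, we give a short proof that needs no such transformation: we cut the grid into dyadic blocks and load a short Fourier series on each. The circuit has four ancillas, its depth has no factor $M$, and the bound holds for Lagrange multipliers of any size.
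\end{abstract}

\maketitle

\textit{Introduction} --
When data fix only the expectations of observables $f_1,\dots,f_M$, the standard model is the maximum entropy distribution (MED)
\begin{equation}\label{eq:med}
p(x)\propto e^{H(x)},\qquad H(x)=\sum_{k=1}^M\lambda_kf_k(x).
\end{equation}
Calibrating the model means varying the multipliers $\lambda_k$. One therefore wants a single circuit that prepares $\ket p\propto\sum_xp(x)\ket x$ and changes only its rotation angles with $\lambda$. The main theorem of Zhuang \emph{et al.}~\cite[Theorem~1]{zhuang} asserts that a shallow circuit of this kind exists.

Their proof block-encodes the position operator, builds each $f_k$ by quantum singular value transformation (QSVT)~\cite{gslw}, forms a linear combination, and exponentiates by a second QSVT. Errors are tracked through all these layers. The shortest alternative we know, due to McArdle, Gily\'en and Berta~\cite{mgb}, uses one transformation. Both rest on the existence theorem for QSVT phase factors, and both use one global polynomial, whose degree grows with the multipliers.

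Here, we approximate locally instead. At every scale, $p/\max p$ is bounded by $1$ on a complex disc around all but $\Oh(d_f)$ of the dyadic blocks, whatever the multipliers are. Taylor's theorem and three textbook circuits then finish the proof.

\medskip
\textit{Maximum entropy distribution loader} --
We work on the grid $\{0,\dots,N-1\}$ with $N=2^n$; an affine change of variable gives any other uniform grid. The filling rate is $\F=\|p\|_2/\|p\|_{\max}$, where $\|p\|_2^2=\frac1N\sum_x|p(x)|^2$. The constraints have \emph{order} $d_f\ge1$ if they are polynomials of degree at most $d_f$ or, more generally, if $H$ is within $\epsilon/8$ of such a polynomial on the grid. This is weaker than the accuracy required in Ref.~\cite{zhuang}. Circuits consist of one- and two-qubit gates, and precision is the distance between unit vectors.

The loader is built in three steps, which are proved in the Supplemental Material (SM). Let $L=\Oh(\log\frac1{\F\epsilon})$.

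Firstly, we bisect the grid until each block carries the complex bound above, stopping after at most $\min\{n,L\}$ rounds. This leaves $\Oh(d_f)$ blocks of each length and a negligible remainder.

Secondly, we expand $p$ on each block in powers of a sine. Truncation gives a Fourier series with $2L+1$ terms.

Finally, we write its coefficients on $\Oh(\log L)$ qubits, conditioned on the address of the block, and apply a quantum Fourier transform (QFT). One block costs depth $\Oh(n+L)$.

Since $\min\{n,L\}(n+L)\le2nL$, we obtain:

\begin{theorem}[\textbf{Maximum Entropy Distribution Loader}]\label{thm:main}
Every distribution $p$ on the grid can be viewed as a MED~\eqref{eq:med}. For constraints of order $d_f$ and $0<\epsilon\le\frac12$, the state $\ket p$ can be prepared to precision $\epsilon$ by a parameterized circuit of depth
\[
\Oh\Bigl(n\,d_f\log\frac1{\F\epsilon}\Bigr)
\]
with four ancillary qubits and success probability $\Omega(\F^2)$. The structure of the circuit depends only on $n$, $d_f$, $\epsilon$ and $\F$, and $\F$ may be replaced throughout by any positive lower bound. The multipliers enter only through rotation angles. All implied constants are absolute.
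\end{theorem}

\noindent This contains Theorem~1 of Ref.~\cite{zhuang}. The quantity $\Oh(1/\F)$ called the success probability there is, as its proof shows, the number of rounds of amplitude amplification~\cite{bhmt} for a probability $\Omega(\F^2)$. We need the same number.

\medskip
\textit{Trainable parameters} --
The angles encode block addresses and Fourier coefficients, which the proof determines explicitly from $\lambda$. The model is trained by varying its $M$ multipliers and resetting the angles. The wiring stays fixed and no phase factors are solved for.

The circuit of Ref.~\cite{zhuang} is designed to carry $\lambda$ in only $M$ angles, and ours uses more. That count is not part of the theorem, and it cannot be added at the stated depth:

\begin{proposition}[\textbf{Number of Trainable Angles}]\label{prop:angles}
Suppose a circuit has $G$ gates, each either fixed or a (controlled) rotation by one of $\pm\theta_1,\dots,\pm\theta_m$, and postselects its ancillas on a fixed outcome. If it can prepare every normal distribution on the grid to precision $\frac14$, then $(2G+1)^m\ge3N/4$.
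\end{proposition}

\noindent Normal distributions have $M=d_f=2$ and $\F\ge2^{-n/2}$. The stated depth and width then give $G=\Oh(n^3)$, which forces $m=\Omega(n/\log n)$. The proposition is not used in the proof of Theorem~\ref{thm:main}.

\medskip
\textit{Conclusion} --
The loader theorem follows from a count of dyadic blocks, a power series and a Fourier transform. The count depends only on the number of roots of a polynomial, which is why the size of the multipliers plays no role. We have not treated the mixture theorem of Ref.~\cite{zhuang}, which builds on the $M$-angle circuit.

\clearpage
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\arabic{section}}

\section{Related works}

\subsection{Works based on singular value transformation}

The statement of the theorem and the maximum entropy viewpoint on state preparation are due to Zhuang \emph{et al.}~\cite{zhuang}. Their exponentiation layer has degree $d_{\exp}\ge2e\Lambda$, where $\Lambda=\sum_k|\lambda_k|\|f_k\|_{\max}$. Their complexity estimate absorbs $\Lambda$ into $\log(1/\F)$ by identifying $e^\Lambda$ with $\max e^H$, which fails in general. Their argument thus gives the stated depth when $\Lambda=\Oh(\log\frac1{\F\epsilon})$. Section~\ref{sec:angles} shows that their circuit does not attain it for all multipliers.

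The \emph{sine block-encoding} method~\cite{mgb} already uses only four ancillas. For a Gaussian, it removes the dependence on the width by restricting the domain. The \emph{piecewise QSVT} method of O'Brien and S\"underhauf~\cite{os} uses dyadic segments of varying length, as we do, with more ancillas; see also Ref.~\cite{gl}.

\subsection{Works based on Fourier and Taylor series}

Lemma~\ref{lem:slot} below is the \emph{Fourier series loader} of Moosa \emph{et al.}~\cite{moosa}, confined to one block. The arcsine substitution in Lemma~\ref{lem:fourier} comes from van Apeldoorn \emph{et al.}~\cite{aggw} and also appears in Ref.~\cite{mgb}. Fourier series with an enlarged period are used for piecewise approximation in Ref.~\cite{zw} and for block-encodings in Ref.~\cite{bha}. Dixit and Nagy~\cite{dn} reach smaller depth for a fixed analytic function by piecewise Taylor expansion, with superpolynomially many ancillas.

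The first half of Lemma~\ref{lem:count} is a classical contour argument for the weak-type inequality of Kolmogorov and Loomis~\cite{loomis,koosis}. Our contribution is to use it to bound the number of blocks per scale uniformly in $\lambda$, and to deduce the theorem from that bound. All three lemmas are proved in full.

\section{Loading a Maximum Entropy Distribution via Local Fourier Series}

\subsection{Maximum entropy principle}

Every positive $p$ has the form~\eqref{eq:med}: take $M=1$ and $f_1=\ln p$, which agrees on the grid with a polynomial. Zeros of $p$ are understood as limits, since small positive values in their place change $\ket p$ and $\F$ arbitrarily little. If $p$ has the form~\eqref{eq:med} and a distribution $q$ gives each $f_k$ the same expectation, then Gibbs' inequality yields
\[
-\sum q\ln q\le-\sum q\ln p=-\sum p\ln p .
\]
So $p$ maximizes the entropy, which is the first sentence of Theorem~\ref{thm:main}.

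For the rest, we may assume that $H$ is a real polynomial of degree at most $d=d_f$. Indeed, changing $H$ by at most $\epsilon/8$ changes $e^H$ by a relative error at most $\epsilon/4$. This changes $\F$ by a bounded factor, and it moves $\ket p$ by at most $\epsilon/2$ because
\begin{equation}\label{eq:normalize}
\Bigl\|\frac v{\|v\|}-\frac w{\|w\|}\Bigr\|\le\frac{2\|v-w\|}{\|w\|}.
\end{equation}
It then suffices to treat the polynomial case with $\epsilon/2$ in place of $\epsilon$. Put
\[
Q=\max_{\rm grid}H-H,\qquad g=e^{-Q}.
\]
On the grid, $Q\ge0$, $g=p/\|p\|_{\max}$ and $\|g\|_2=\F$.

\subsection{Count the irregular blocks}

\begin{definition}[\textbf{Regular block}]
The block of length $h=2^s$ with address $b$ is $\{bh,\dots,bh+h-1\}$, where $0\le b<N/h$. Its center is $c=bh+h/2$. It is \emph{regular} if $h=1$ or if $\operatorname{Re}Q\ge0$ on the complex disc $|z-c|\le2h$.
\end{definition}

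\begin{lemma}[\textbf{Few irregular blocks}]\label{lem:count}
At most $500d$ blocks of each length $h$ are irregular.
\end{lemma}

\begin{proof}
If $Q$ is constant, all blocks are regular. Otherwise let $z_1,\dots,z_m$ be its roots with multiplicity, so that $m\le d$. Move them below the real axis by setting $w_k=\operatorname{Re}z_k-i(|\operatorname{Im}z_k|+h)$, and define
\[
S(z)=\sum_k\frac{ih}{z-w_k},\qquad\eta=\frac1{64}.
\]
For $\operatorname{Im}z\ge0$ we have $\operatorname{Im}(z-w_k)\ge h$, and hence
\begin{equation}\label{eq:positive}
\operatorname{Re}S(z)\ge\sum_k\frac{h^2}{|z-w_k|^2}>0 .
\end{equation}

Firstly, $S$ is rarely large on the real line. By Eq.~\eqref{eq:positive}, the rational function $\Phi=S/(\eta+S)$ has no pole in the closed upper half-plane. There $\operatorname{Re}\Phi\ge0$, and $\operatorname{Re}\Phi\ge\frac12$ wherever $|S|\ge\eta$. Since $\Phi(z)=imh/(\eta z)+\Oh(|z|^{-2})$ at infinity, Cauchy's theorem on large half-discs gives $\int_{\mathbb R}\operatorname{Re}\Phi=\pi mh/\eta$. Thus
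\[
E=\{x\in\mathbb R:|S(x)|\ge\eta\}
\]
has measure at most $2\pi mh/\eta<500dh$. It can contain at most $500d$ of the intervals $[bh,bh+h)$.

Secondly, a block is regular if its interval contains a point $x\notin E$. Put $r_k=|x-w_k|$. By Eq.~\eqref{eq:positive}, $\sum_kh^2/r_k^2<\eta$, so every $r_k>8h$. Let $|z-x|\le3h$. The numbers $z-z_k$ and $z-\bar z_k$ lie, in some order, within $4h$ of $x-w_k$ and its conjugate. They therefore have modulus at least $r_k/2$, and the corresponding reciprocals differ by at most $8h/r_k^2$. So $Q(z)\neq0$, and since the roots of $Q$ are symmetric under conjugation,
\[
h\Bigl|\frac{Q'(z)}{Q(z)}\Bigr|
=\frac h2\Bigl|\sum_k\Bigl(\frac1{z-z_k}+\frac1{z-\bar z_k}\Bigr)\Bigr|
\le|S(x)|+8\sum_k\frac{h^2}{r_k^2}<9\eta .
\]
This holds in particular on the disc $|z-c|\le2h$. That disc contains the grid point $bh$, where $Q$ is consequently positive. Integrating $Q'/Q$ from $bh$ along segments of length less than $3h$ gives $|\arg Q|<27\eta<\pi/2$ on the disc.
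\end{proof}

\subsection{Expand on a regular block}

Call $T(y)=\sum_{|k|\le L}c_ke^{2\pi iky/(4h)}$ a \emph{short series} if $\sum_k|c_k|\le2$.

\begin{lemma}[\textbf{Local Fourier series}]\label{lem:fourier}
For every regular block and every integer $L\ge1$, there is a short series $T$ with $|g(bh+y)-T(y)|\le2\cdot2^{-L/2}$ for $y=0,\dots,h-1$.
\end{lemma}

\begin{proof}
For $h=1$ take $T$ constant. Otherwise $|g|\le1$ on $|z-c|\le2h$, so Cauchy's estimate gives $g(c+ht)=\sum_j\beta_jt^j$ with $|\beta_j|\le2^{-j}$. Substitute $t=\frac2\pi\arcsin u$, whose Taylor coefficients are nonnegative and sum to $1$. For $-1\le u\le1$ we obtain
\[
g(c+ht)=\sum_j\alpha_ju^j,\qquad\sum_j|\alpha_j|\le\sum_j|\beta_j|\le2 .
\]
The point $bh+y$ corresponds to $u=\sin\bigl(\frac{2\pi y}{4h}-\frac\pi4\bigr)$, and $|u|\le2^{-1/2}$ on the block. Hence $T=\sum_{j\le L}\alpha_ju^j$ has the stated error. It is a short series because $u$ is a combination of $e^{\pm2\pi iy/(4h)}$ with two coefficients of modulus $\frac12$.
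\end{proof}

\subsection{Load one block}

We use three standard circuits.
\begin{itemize}
\item[(i)] The QFT on $q$ qubits has depth $\Oh(q)$ without ancillas~\cite{mn}.
\item[(ii)] A NOT gate with $q$ controls takes $\Oh(q)$ gates, given one borrowed qubit in any state~\cite{barenco}.
\item[(iii)] A fixed sequence of $\Oh(2^q)$ rotations and CNOTs prepares any $q$-qubit state from $\ket0$, up to a phase, and is the identity when all angles vanish~\cite{mottonen}. Its controlled version also has $\Oh(2^q)$ gates, and a gate on the control corrects the phase.
\end{itemize}
Our four ancillas are two \emph{padding} qubits prepared in $\ket{++}$, and a \emph{herald} and a \emph{flag} prepared in $\ket0$. The flag is always returned to $\ket0$ and is omitted from the notation. \emph{Success} means that the padding is measured as $00$ and the herald as $1$.

\begin{lemma}[\textbf{Block loader}]\label{lem:slot}
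For each $n$, $h$ and $L$ there is a fixed parameterized circuit of depth $\Oh(n+L)$ with the following property. Given a block $I$ of length $h$ and address $b$, and a short series $T$, the angles can be set so that the circuit acts as the identity on data values outside $I$ and maps $\sum_{x\in I}\ket x\ket{++}\ket0$ to a vector with success component
\[
\frac14\sum_{y=0}^{h-1}T(y)\ket{bh+y}.
\]
The angles can also be set so that the circuit is the identity.
\end{lemma}

\begin{proof}
Let $h=2^s$. Treat the $s$ low data qubits, with the padding as two higher bits, as one register $y\in\{0,\dots,4h-1\}$. Put $\ket{e_k}=(4h)^{-1/2}\sum_ye^{2\pi iky/(4h)}\ket y$. The input is then $\sqrt h\ket b\ket{e_0}\ket0$.

Let $V$ multiply $\ket y$ by $e^{2\pi iLy/(4h)}$, using one phase gate per qubit, then apply the inverse QFT, and then flip the bits that are set in $L\bmod4h$. By (i), it has depth $\Oh(n)$, and
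\[
V\ket{e_k}=\ket{((k+L)\bmod4h)\oplus(L\bmod4h)} .
\]
Thus $V\ket{e_0}=\ket0$, and for $|k|\le L$ at most the lowest $\lceil\log_2(2L+1)\rceil$ bits are nonzero. The vector $\frac12\sum_kc_kV\ket{e_k}$ has norm at most $1$. By (iii), a circuit $A$ of $\Oh(L)$ gates on these bits and the herald achieves
\[
A\ket0\ket0=\frac12\sum_kc_kV\ket{e_k}\ket1+\gamma\ket0\ket0
\]
for a suitable $\gamma\ge0$.

Apply $V$, then $A$ conditioned on the high $n-s$ data bits being $b$, and then $V^\dagger$. The condition is computed into the flag and uncomputed by (ii), borrowing the herald, with the $j$th control conjugated by $R_Y(\pi(1-b_j))$. So $b$, like $T$, enters only through angles.

Outside $I$, or when the angles of $A$ vanish, $V$ and $V^\dagger$ cancel. On the given input, the component with herald $1$ is
\[
\frac{\sqrt h}2\ket b\sum_kc_k\ket{e_k}=\frac14\ket b\sum_{y<4h}T(y)\ket y,
\]
and padding $00$ selects $y<h$.
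\end{proof}

\subsection{Assemble the loader}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
Let $h_0$ be the largest power of two not exceeding $\max\{1,N/d\}$, and put
\[
L=\Bigl\lceil2\log_2\frac1{\F\epsilon}\Bigr\rceil+11,\qquad\ell=\min\{L,\log_2h_0\}.
\]
The circuit applies Hadamard gates to the data and the padding, followed by $1000d$ block loaders for each length $h_0,h_0/2,\dots,h_0/2^\ell$. This structure depends only on $n$, $d$ and $L$.

\textbf{Correctness:}
To set the angles, start with the at most $2d$ blocks of length $h_0$. Keep the regular ones, bisect the others, and repeat. At length $h_0/2^\ell$, discard the irregular blocks. By Lemma~\ref{lem:count}, at most $1000d$ blocks of each length are kept. Assign each of them a loader with its series from Lemma~\ref{lem:fourier}, and set the unused loaders to the identity.

Let $\tilde g$ equal these series on the kept blocks and $0$ elsewhere. The kept blocks are disjoint, each loader acts only within its own block, and the herald stays $0$ on discarded points. By Lemma~\ref{lem:slot}, the success component is exactly
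\begin{equation}\label{eq:output}
\frac1{4\sqrt N}\sum_x\tilde g(x)\ket x .
\end{equation}

\textbf{Error analysis:}
If the last length is $1$, nothing is discarded. Otherwise $\ell=L$ and $h_0\le N/d$, so at most $500d\,h_02^{-L}\le500\cdot2^{-L}N$ points are discarded. As $0\le g\le1$ on the grid,
\[
\|\tilde g-g\|_2^2\le(4+500)\,2^{-L}\le(\F\epsilon/2)^2 .
\]
By Eq.~\eqref{eq:normalize}, the normalized output is within $\epsilon$ of $\ket p$. By Eq.~\eqref{eq:output}, the success probability is $\|\tilde g\|_2^2/16\ge(3\F/4)^2/16\ge\F^2/32$. Only $\|g\|_2\ge\F$ was used, so a lower bound on the filling rate suffices.

\textbf{Complexity:}
There are $\Oh(d\min\{n,L\})$ loaders of depth $\Oh(n+L)$, and they share the four ancillas. The total depth is $\Oh(ndL)=\Oh(nd_f\log\frac1{\F\epsilon})$.
\end{proof}

\section{Number of Trainable Angles}\label{sec:angles}

\noindent\textbf{Proof of Proposition~\ref{prop:angles}:}
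\begin{proof}
Before normalization, the postselected output has the form $\sum_\nu e^{i\nu\cdot\theta/2}v_\nu$, with fixed vectors $v_\nu$ and $\nu\in\{-G,\dots,G\}^m$. Let $\Pi$ project onto their span. A sufficiently narrow normal distribution centered at a grid point $x$ gives a state within $\frac14$ of $\ket x$. So $\ket x$ is within $\frac12$ of the span, and $\bra x\Pi\ket x\ge\frac34$. Summing over $x$ gives $(2G+1)^m\ge\operatorname{tr}\Pi\ge3N/4$.
\end{proof}

\noindent\textbf{Remark.}
For normal distributions, the output amplitudes of the circuit in Ref.~\cite{zhuang} form a polynomial in $x$ of degree at most $2d_{\exp}$, whatever its phase factors are. The same trace bound gives $2d_{\exp}+1\ge3N/4$. That circuit therefore needs exponential depth to cover the whole normal family, whereas Theorem~\ref{thm:main} covers it in depth $\Oh(n^2)$ at constant precision.

\begin{thebibliography}{99}
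\bibitem{zhuang} X.-N. Zhuang, Z.-Y. Chen, C. Xue, X.-F. Xu, C. Wang, H.-Y. Liu, T.-P. Sun, Y.-J. Wang, Y.-C. Wu, and G.-P. Guo, \emph{Statistics-informed parameterized quantum circuit via maximum entropy principle for data science and finance}, arXiv:2406.01335 (2024).
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, \emph{Quantum singular value transformation and beyond}, in Proc. 51st ACM STOC (2019), pp. 193--204.
\bibitem{mgb} S. McArdle, A. Gily\'en, and M. Berta, \emph{Quantum state preparation without coherent arithmetic}, arXiv:2210.14892 (2022).
\bibitem{bhmt} G. Brassard, P. H{\o}yer, M. Mosca, and A. Tapp, \emph{Quantum amplitude amplification and estimation}, Contemp. Math. \textbf{305}, 53 (2002).
\bibitem{os} O. O'Brien and C. S\"underhauf, \emph{Quantum state preparation via piecewise QSVT}, arXiv:2409.07332 (2024).
\bibitem{gl} N. Guseynov and N. Liu, \emph{Efficient explicit circuit for quantum state preparation of piecewise continuous functions}, arXiv:2411.01131 (2024).
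\bibitem{moosa} M. Moosa, T. W. Watts, Y. Chen, A. Sarma, and P. L. McMahon, \emph{Linear-depth quantum circuits for loading Fourier approximations of arbitrary functions}, arXiv:2302.03888 (2023).
\bibitem{aggw} J. van Apeldoorn, A. Gily\'en, S. Gribling, and R. de Wolf, \emph{Quantum SDP-solvers: Better upper and lower bounds}, Quantum \textbf{4}, 230 (2020).
\bibitem{zw} Z. Zhao and Y. Wang, \emph{A local Fourier extension method for function approximation}, arXiv:2504.04341 (2025).
\bibitem{bha} P. Brearley, T. L. Howarth, and B. Adcock, \emph{Fourier extensions for matrix-function block encodings with error-independent subnormalization bounds}, arXiv:2601.18024 (2026).
\bibitem{dn} A. Dixit and \'A. Nagy, \emph{Shallow data-loading circuits for multivariable functions}, arXiv:2611.02296 (2026).
\bibitem{loomis} L. H. Loomis, \emph{A note on the Hilbert transform}, Bull. Amer. Math. Soc. \textbf{52}, 1082 (1946).
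\bibitem{koosis} P. Koosis, \emph{Introduction to $H_p$ Spaces}, 2nd ed. (Cambridge University Press, 1998).
\bibitem{mn} C. Moore and M. Nilsson, \emph{Parallel quantum computation and quantum codes}, SIAM J. Comput. \textbf{31}, 799 (2001).
\bibitem{barenco} A. Barenco \emph{et al.}, \emph{Elementary gates for quantum computation}, Phys. Rev. A \textbf{52}, 3457 (1995).
\bibitem{mottonen} M. M\"ott\"onen, J. J. Vartiainen, V. Bergholm, and M. M. Salomaa, \emph{Transformation of quantum states using uniformly controlled rotations}, Quantum Inf. Comput. \textbf{5}, 467 (2005).
\end{thebibliography}

\end{document}
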